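# Local Polyspectral Smoothing: Efficiency under Rough Error Heterogeneity of Unknown Parametric Form

Claude

*Autonomous unpublished manuscript*

**Abstract**

Local composite quantile regression and its successors reduce the variance of local polynomial regression under assumptions such as symmetry, a scale structure, or smooth dependence of the error law on the covariate. We take a univariate covariate and let the error law move within an unknown, smooth and nondegenerate parametric family. The coordinates of its path may have arbitrary positive Hölder exponents. We construct one estimator, which is given neither the family nor the exponents, and derive its conditional bias, variance and normal approximation at bandwidths of optimal order. Its leading bias equals that of least squares in integrated square, and hence outside a set of vanishing measure. Its variance factor is at most the inverse of the Fisher information left after projecting out an explicit set of first- and higher-order scores. For this bias, no estimator has a smaller factor over Hölder balls of all radii, even if the family is known. With finite variances and a mild continuity condition alone, the asymptotic variance never exceeds that of least squares. The results cover derivatives as well.

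**Key words and phrases:** Asymptotic efficiency; Heteroscedasticity; Higher-order score; Local polynomial regression; U-statistic.

## 1 Introduction

Suppose that we observe $n$ independent copies of $(T,Y)$, where $T\in[0,1]$ has density $f_T$ and

$$Y=m(T)+e. \tag{1.1}$$

Given $T=t$, the error has law $P_t$, with mean zero and variance $\sigma^2(t)$. An important special case is

$$e=\sigma(T)\epsilon,\qquad \epsilon\text{ independent of }T. \tag{1.2}$$

For (1.2) with symmetric $\epsilon$, Kai, Li & Zou (2010, Theorem 2.1) proved that local linear composite quantile regression (CQR) has the leading bias of local least squares. With $q$ quantiles, it changes the variance factor from $\sigma^2(t)$ to $\sigma^2(t)R_1(q)$. The constant $R_1(q)$ can lie on either side of one. Without symmetry, the estimator is in general inconsistent.

Sun, Gai & Lin (2013) handled asymmetry in (1.2) by weighting the quantiles. Zhao & Xiao (2014) approached the Fisher information bound with optimal quantile weights, and Linton & Xiao (2007) did so by estimating the score. The strongest result we know is that of Young, Shah & Samworth (2026). Their outrigger estimator attains the factor $1/I(P_t)$, where $I$ is the Fisher information for location, without symmetry or (1.2). It requires a smooth data distribution and a smooth, consistent estimate of the conditional score.

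This leaves open what can be gained when the errors are skewed, $P_t$ is rougher in $t$ than $m$, and the form of the heterogeneity is unknown. We answer this question for $P_t=P^{\lambda(t)}$, where $\{P^\lambda\}$ is an unknown smooth family with linearly independent scores and each $\lambda_j$ has an unknown Hölder exponent $\gamma_j>0$. For the local linear fit with bandwidth of order $n^{-1/5}$, the results are as follows.

- We construct an estimator with variance factor at most $1/I_{\mathcal N}$. Here $I_{\mathcal N}$ is the information left after projecting out the first-order scores with $\gamma_j\le2$, and the scores of multi-order $k$ with $\sum_jk_j\gamma_j\le2/5$. The estimator has the leading bias of least squares outside a set of vanishing measure.
- For that bias, the factor cannot be lowered over Hölder balls of all radii, even when the family and the exponents are known. Thus ignorance of both has no first-order cost, while the Fisher bound itself can be unattainable.
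- If no parametric structure is present, and $P_t$ has finite variance and a logarithmic modulus of continuity, the same estimator has factor at most $\sigma^2(t)$. If in addition the laws are symmetric, or smoother in $t$ than $m$, the factor is at most $1/I(P_t)$. For symmetric errors in (1.2), this is at most $\sigma^2(t)R_1(q)$ for every $q$.

Higher-order scores originate with Bhattacharyya (1946). Orthogonality to them was developed by Waterman & Lindsay (1996), Mackey, Syrgkanis & Zadik (2018) and Bonhomme, Jochmans & Weidner (2024), for a specified likelihood or moment model. Our estimator has no such model and estimates no nuisance parameter. Our lower bound adapts the moment-matched, rapidly oscillating nuisance functions used for variance estimation by Wang, Brown, Cai & Levine (2008) and Shen, Gao, Witten & Han (2020).

Sections 2 and 3 treat the regression function and its derivative. Section 4 evaluates the bound in examples. Section 5 contains the general theory and the proofs, and section 6 discusses the limitations.

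## 2 Estimation of regression function

Let $\varphi_P$ be the characteristic function of $P$. Consider the functionals

$$G(x,P)=x^j\operatorname{Re}\prod_{v=1}^g\varphi_P(\omega_v)\quad\text{and}\quad G(x,P)=x^j\operatorname{Im}\prod_{v=1}^g\varphi_P(\omega_v), \tag{2.1}$$

where $j\ge0$, $g\ge1$, and the $\omega_v$ are rational with sum zero. These *polyspectra* do not change when $P$ is shifted. List them as $G_1,G_2,\ldots$, with repetitions if needed, so that the $D$th has $g\le D$ and $\max|\omega_v|\le D$. Take

$$D=\lceil\log\log n\rceil,\qquad M=\lceil\log n\rceil,\qquad N=\exp\sqrt{\log n},$$

and put $G_a=\sum_{j\le D}a_jG_j$ for $a\in\mathbb R^D$.

Divide $[0,1]$ into $\lceil n/\log^2n\rceil$ equal *cells*, of length $b$ and with midpoints $t_i$. In each cell, use the order of sampling to form subsamples 1 and 2, each of size $M$. The remaining observations form subsample 0. Given a bandwidth $h$, also divide $[0,1]$ into $\lceil1/(hN)\rceil$ equal *segments* $J$, of length $H$ and with midpoints $t_J$.

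Fix $J$. A product in (2.1) has an unbiased U-statistic estimate, the average of $\exp(\mathrm i\sum_v\omega_vY_v)$ over ordered $g$-tuples of distinct observations. Let $U_i^{(j)}(a)$ be the resulting estimate of $G_a(t_i-t_J,\cdot)$ from subsample $j$ of cell $i$. Let $\bar Y_i^{(j)}$ be the subsample mean, and set

$$Z_i^{(j)}(a)=\bar Y_i^{(j)}+U_i^{(j)}(a),\qquad B^{(j)}_a(t)=\sum_iw_i(t)U_i^{(j)}(a).$$

Here $w_i(t)$ are the local linear least squares weights for the design $\{t_i\}$, with bandwidth $h$. The kernel $K$ is a continuous symmetric density supported on $[-1,1]$.

Let $\hat a_J$ minimize the quadratic function

$$\operatorname*{ave}_{t_i\in J}\frac M2\{Z_i^{(1)}(a)-Z_i^{(2)}(a)\}^2+\frac{nh\log n}{H}\int_JB_a^{(1)}B_a^{(2)}\,dt+\frac{|a|^2}{D}. \tag{2.2}$$

The *local polyspectral estimator* is

$$\hat m(t)=\sum_iw_i(t)Z_i^{(0)}(\hat a_J),\qquad t\in J. \tag{2.3}$$

We set $\hat m=0$ if some cell has fewer than $3M$ observations or some criterion has no unique minimizer. Under our conditions, the probability of this tends to zero.

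**Remark 1.** The first term of (2.2) estimates variance, and the second penalizes added bias. The criterion therefore searches for polynomial relations among the polyspectra that hold throughout $J$, and uses them as control variates.

**Remark 2.** Correcting a mean by shift-invariant statistics is the principle of the Pitman estimator and its polynomial versions (Kagan, Linnik & Rao 1973). We also borrow efficient estimation through characteristic functions from Feuerverger & McDunnough (1981), binning from Brown, Cai & Zhou (2008), and bias removal by U-statistics from Robins et al. (2008). Young et al. (2026) likewise use a window wider than $h$.

### 2.1 Asymptotic properties

Let $\mu_j=\int u^jK$ and $\nu_j=\int u^jK^2$. For a regression function of smoothness $\beta$, put $\alpha=\beta/(2\beta+1)$. In this section $\beta=2$.

Suppose that $P_t=P^{\lambda(t)}$, where $\lambda=(\lambda_1,\ldots,\lambda_d)$ and $P^\lambda$ has density $f_\lambda$. Write $\ell=-f_\lambda'/f_\lambda$ and, for a multi-index $k$, $s_k=\partial_\lambda^kf_\lambda/f_\lambda$. With $1_j$ the $j$th unit vector, define

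$$\mathcal N=\{1_j:\gamma_j\le\beta\}\cup\Big\{k:|k|\ge2,\ \sum_jk_j\gamma_j\le\alpha\Big\}, \tag{2.4}$$

$$I_{\mathcal N}(\lambda)=\min_cE_\lambda\Big(\ell-\sum_{k\in\mathcal N}c_ks_k\Big)^2. \tag{2.5}$$

The regularity conditions are listed in section 5. Briefly, (B) asks for a continuous positive design density. Condition (C) asks for finite variances and a logarithmic modulus of continuity of $P_t$. Condition (D) asks for a smooth family whose scores in $\mathcal N$ are square integrable and linearly independent.

Let $\mathcal F$ be generated by the cell memberships and by subsamples 1 and 2.

**Theorem 2.1.** *Let $m$ be twice continuously differentiable, let $h\asymp n^{-1/5}$, and assume (B) and (C). There are $\mathcal F$-measurable functions $B_n$ and $v_n$, with*

$$\int_0^1B_n^2(t)\,dt=O_p(h^4/\log n), \tag{2.6}$$

*such that, uniformly on compact subsets of $(0,1)$,*

$$\operatorname{Bias}\{\hat m(t)\mid\mathcal F\}=\tfrac12m''(t)\mu_2h^2+B_n(t)+o_p(h^2),$$

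$$\operatorname{Var}\{\hat m(t)\mid\mathcal F\}=\frac{\nu_0\{v_n(t)+o_p(1)\}}{nhf_T(t)}.$$

*The bounded Lipschitz distance between $N(0,\nu_0v_n(t)/f_T(t))$ and the conditional law of $\sqrt{nh}\,[\hat m(t)-E\{\hat m(t)\mid\mathcal F\}]$ tends to zero in probability.*

*For each $t$ we have $v_n(t)\le V(t)+o_p(1)$, where one may take*

*(a) $V(t)=\sigma^2(t)$, with no further assumption;*

*(b) $V(t)=1/I_{\mathcal N}(\lambda(t))$, under (D);*

*(c) $V(t)=1/I(P_t)$, with $1/\infty=0$, if every $P_s$ is symmetric, or if $s\mapsto\varphi_{P_s}(\omega)$ is Hölder of order greater than $\beta$ for each $\omega$.*

By (2.6), $B_n=o_p(h^2)$ outside a random set of measure $o_p(1)$.

The main new assertion is (b). In model (1.2), with $\log\sigma$ of smoothness $\gamma\le2$, it projects out the first

$$k=\max\{1,\lfloor2/(5\gamma)\rfloor\} \tag{2.7}$$

scale scores. Part (c) shows that the same estimator also reaches the familiar bound in the familiar settings.

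**Remark 3.** If symmetry is known, as in Kai et al. (2010), one may keep only the imaginary parts in (2.1). Then (c) still holds, and $B_n=o_p(h^2)$ at every point.

### 2.2 Asymptotic relative efficiency

Let $w\ge0$ be continuous with compact support in $(0,1)$. Under Theorem 2.1, the conditional mean integrated squared error with weight $w$ is at most

$$\frac{\mu_2^2h^4}{4}\int(m'')^2w+\frac{\nu_0}{nh}\int\frac{Vw}{f_T}+o_p(n^{-4/5}). \tag{2.8}$$

Local least squares has the same expansion with $V=\sigma^2$. If both integrals are positive, optimizing each bandwidth gives

$$\operatorname{ARE}(\hat m,\hat m_{\rm LS})\ge\left(\frac{\int\sigma^2w/f_T}{\int Vw/f_T}\right)^{4/5}\ge1. \tag{2.9}$$

For comparison, let $\epsilon$ have density $f$ and quantiles $x_j$ at the levels $\tau_j=j/(q+1)$. Then $R_1(q)$ is the variance of $q^{-1}\sum_j\{\tau_j-1(\epsilon\le x_j)\}/f(x_j)$. If $I(f)<\infty$, this variable has covariance one with the location score. Hence $R_1(q)\ge1/I(f)$, so the factor in (c) is never larger than that of local CQR.

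The next theorem shows that (b) is sharp. Let $\bar m(t)=\sum_iw_i(t)m(t_i)$, which is $m(t)$ plus the least squares bias. Let $\mathcal H(\beta,L)$ be the Hölder ball defined in section 5.

**Theorem 2.2.** *Assume (B) and $h\asymp n^{-1/5}$. Let the family and a path $\lambda^0$ satisfy (D), and let $m^0$ be Hölder of order $\beta=2$. For every $\eta>0$ and compact $\mathcal T\subset(0,1)$, there are a constant $L$ and priors on pairs $(m,\lambda)$ with*

$$m\in\mathcal H(\beta,L),\qquad\lambda_j\in\mathcal H(\gamma_j,L),\qquad\sup|\lambda-\lambda^0|=o(1),$$

*with the following property. For all large $n$, all $t\in\mathcal T$, and every estimator $\check m$, which may use the family and the exponents, the Bayes risk satisfies*

$$E\min\big[nh\{\check m(t)-\bar m(t)\}^2,\,L\big]\ge\frac{\nu_0}{f_T(t)I_{\mathcal N}(\lambda^0(t))}-\eta. \tag{2.10}$$

The prior does not depend on $t$, so (2.10) can be integrated over any interval in $\mathcal T$. The loss is bounded, so discarding sets of vanishing measure cannot help an estimator. By the uniformity in Theorem 5.1 below, $\hat m$ attains the integrated bound up to the arbitrary $\eta$.

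## 3 Estimation of derivative

Now let $w_i(t)$ be the local quadratic weights that estimate $hm'(t)$. Use them in (2.2), and let $\hat m'(t)$ be the right side of (2.3) divided by $h$.

### 3.1 Asymptotic properties

**Theorem 3.1.** *Let $m$ be three times continuously differentiable, let $h\asymp n^{-1/7}$, and assume (B) and (C). There are $\mathcal F$-measurable $B_n$ and $v_n$, with $B_n$ satisfying (2.6), such that, uniformly on compact subsets of $(0,1)$,*

$$\operatorname{Bias}\{\hat m'(t)\mid\mathcal F\}=\frac{\mu_4}{6\mu_2}m'''(t)h^2+B_n(t)+o_p(h^2),$$

$$\operatorname{Var}\{\hat m'(t)\mid\mathcal F\}=\frac{\nu_2\{v_n(t)+o_p(1)\}}{nh^3\mu_2^2f_T(t)}.$$

*The corresponding conditional normal approximation holds. So do (a)–(c) of Theorem 2.1, under their respective assumptions with $\beta=3$ and $\alpha=3/7$.*

### 3.2 Asymptotic relative efficiency

Optimizing the bandwidths gives (2.9) with exponent $4/7$. The relative efficiency is therefore at least one. For local quadratic CQR with $q\to\infty$, the sharp guarantee is $0.9199$ (Kai et al. 2010, Theorem 3.2). Theorem 5.2 gives the lower bound that matches (b).

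## 4 Examples

We take $\beta=2$. Let $X$ be gamma distributed with shape 3 and scale 1. Its location score $A=1-2/X$ has mean zero and variance one.

Let $e_p$ equal $X/p$ with probability $p$, and $-X/\bar p$ with probability $\bar p=1-p$. Then $e_p$ has mean zero and variance $12/(p\bar p)$. Its location score is $pA$ or $-\bar pA$, so $I=1-3p\bar p$.

**Example 4.1 (varying scale).** Let $P^\lambda$ be the law of $\exp(\lambda)e_p$. The score $s_j$ is a polynomial of exact degree $j$ in $X$, and (D) holds. At $\lambda=0$ we have $E(\ell\mid X)=(p-\bar p)A$.

For $j\ge1$, the Laguerre polynomial $L_j=L_j^{(2)}$ has squared norm $(j+1)(j+2)/2$, and $E(AL_j)=EL_j'=-1$. Hence

$$I_{\{1,\ldots,k\}}=1-3p\bar p-(p-\bar p)^2\frac{k}{k+2}.$$

For $p\ne1/2$, every threshold in (2.7) changes the bound. For $p=1/5$ we obtain the following values.

| Smoothness $\gamma$ of $\lambda$ | $(2,\infty)$ | $(1/5,2]$ | $(2/15,1/5]$ | $(1/10,2/15]$ |
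|---|---|---|---|---|
| $\sigma^2/V$ | 39 | 30 | 25.5 | 22.8 |
| Bound (2.9) | 18.7 | 15.2 | 13.3 | 12.2 |

**Example 4.2 (varying asymmetry).** Now let $\lambda=p$, so that (1.2) fails. The score $s_1$ equals $(4-X)/p$ or $-(4-X)/\bar p$. Thus $Es_1^2=4/(p\bar p)$ and $E\ell s_1=-1$.

For $1/5<\gamma\le2$ this gives $I_{\mathcal N}=1-13p\bar p/4$. At a point with $p=1/5$ we get $\sigma^2/V=36$, compared with 30 in Example 4.1. The error law at the point is the same in both examples, and the estimator is not told which family is present.

**Example 4.3 (no gain).** In (1.2), let $\epsilon=(X-3)/\sqrt3$, which has Fisher information 3. Direct calculation gives $\ell+s_1/\sqrt3=\epsilon$. Therefore $V=\sigma^2$ for $1/5<\gamma\le2$, and least squares is efficient in the sense of Theorem 2.2.

## 5 Local $p$-polynomial smoothing and proofs

Let $\mathcal H(\gamma,L)$ consist of the functions on $[0,1]$ whose derivatives of orders $0,\ldots,\lceil\gamma\rceil-1$ are bounded by $L$, the last being Hölder with exponent $\gamma-\lceil\gamma\rceil+1$ and constant $L$. Let $W_2$ be the quadratic Wasserstein distance. The conditions are as follows.

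**(A)** $m\in\mathcal H(\beta,L)$ with $\beta\ge1$, and $h\asymp n^{-1/(2\beta+1)}$.

**(B)** $f_T$ is continuous and positive on $[0,1]$.

**(C)** The $P_t$ belong to a fixed set of mean-zero laws with uniformly integrable second moments. For some $\eta_0>0$,
$$W_2(P_s,P_t)\le L(1+|\log|s-t||)^{-\eta_0}.$$

**(D)** $P_t=P^{\lambda(t)}$, where $\lambda_j\in\mathcal H(\gamma_j,L)$ with $\gamma_j>0$, and $\lambda(t)$ stays in a fixed compact subset of an open set $\Lambda\subset\mathbb R^d$. The family satisfies the following.

1. Each $P^\lambda$ has mean zero, finite variance and finite Fisher information. The map $\lambda\mapsto P^\lambda$ is locally Hölder for $W_2$.
2. For each $\omega$, the function $\varphi_\lambda(\omega)=\varphi_{P^\lambda}(\omega)$ is infinitely differentiable in $\lambda$. For $k\in\mathcal N$ there is $s_k\in L^2(P^\lambda)$ with $\partial_\lambda^k\varphi_\lambda(\omega)=E_\lambda\{\exp(\mathrm i\omega e)s_k(e)\}$ for all $\omega$.
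3. The functions $\ell$ and $s_k$, $k\in\mathcal N$, are jointly measurable in $(\lambda,e)$, and their Gram matrix is continuous in $\lambda$. The $s_k$ are linearly independent for every $\lambda$.

Condition (D) implies (C). Put $r=(nh)^{-1/2}$, so that $r\asymp h^\beta\asymp n^{-\alpha}$.

Let $w_i(t)$ now be the local $p$-polynomial weights for $h^jm^{(j)}(t)$, with $0\le j\le p$. Their normalized Gram matrices are Riemann sums for uniformly positive definite moment matrices. Consequently

$$|w_i(t)|\le C\frac bh1(|t_i-t|\le h),\qquad w_i(t)=\frac bh\Big\{K^*\Big(\frac{t_i-t}h\Big)+o(1)\Big\}. \tag{5.1}$$

The first relation holds on $[0,1]$, and the second holds uniformly on $[h,1-h]$. Here $K^*$ is the equivalent kernel (Fan & Gijbels 1996, section 3.2). Put $\nu^*=\int(K^*)^2$, and define $\hat m$ and $\bar m$ with these weights.

**Theorem 5.1.** *Assume (A)–(C). There are $\mathcal F$-measurable $B_n$ and $v_n$ such that, on events in $\mathcal F$ whose probability tends to one, $\int_0^1B_n^2\le Cr^2/\log n$ and*

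$$E\{\hat m(t)\mid\mathcal F\}=\bar m(t)+B_n(t)+O(b),\qquad\operatorname{Var}\{\hat m(t)\mid\mathcal F\}=\frac{r^2\nu^*\{v_n(t)+o(1)\}}{f_T(t)}.$$

*These expansions and the corresponding conditional normal approximation are uniform on compact subsets of $(0,1)$. Assertions (a)–(c) of Theorem 2.1 hold for this $\beta$. Apart from (c), all conclusions are uniform over the models that satisfy the relevant conditions with the same constants, design density and family.*

**Theorem 5.2.** *Under (B) and (D), Theorem 2.2 holds for every $\beta\ge1$ and these weights, with $h\asymp n^{-1/(2\beta+1)}$ and with $\nu^*$ in place of $\nu_0$.*

We first establish three lemmas. Let $\mathcal A$ be the real span of the functionals (2.1) with $j=0$. It is an algebra. The gradient of $G$ at $P$ is

$$\dot G(y)=\frac{d}{du}G\{x,(1-u)P+u\delta_y\}\Big|_{u=0}.$$

The gradient of a product in (2.1) is

$$\sum_v\{\exp(\mathrm i\omega_vy)-\varphi_P(\omega_v)\}\prod_{v'\ne v}\varphi_P(\omega_{v'}). \tag{5.2}$$

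**Lemma 5.3.** *Let $P$ have mean zero and finite variance. The closure of $\{\dot G:G\in\mathcal A\}$ in $L^2(P)$ is $\{1,\ell\}^\perp$ if $I(P)<\infty$, and is $\{1\}^\perp$ otherwise. Hence*

$$\inf_{G\in\mathcal A}E\{e+\dot G(e)\}^2=1/I(P).$$

*If $P=P^\lambda$ under (D), the infimum over those $G$ with $\dot G\perp s_k$ for all $k\in\mathcal N$ is $1/I_{\mathcal N}(\lambda)$. Moreover, there are $G^k\in\mathcal A$ for which $(E\dot G^ks_{k'})_{k,k'\in\mathcal N}$ is invertible.*

*Proof.* Let $\mathcal V$ be the space of real, $P$-centred trigonometric polynomials with rational frequencies. By uniqueness of Fourier transforms, it is dense in $\{1\}^\perp$. We claim that the gradients are exactly the $\psi\in\mathcal V$ with $E\psi'=0$.

Every gradient has this property, by (5.2) and $\sum\omega_v=0$. Conversely, write the frequencies of $\psi$ as integer multiples of a rational $\omega>0$, so small that $z=\varphi_P(\omega)\ne0$. For $j\ge2$, the gradient of $\varphi_P(j\omega)\varphi_P(-\omega)^j$ is $\bar z^j\exp(\mathrm ij\omega y)$ plus terms of frequencies $-\omega$ and $0$.

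Subtracting gradients therefore reduces $\psi$ to $\operatorname{Re}[c\{\exp(\mathrm i\omega y)-z\}]$. The condition $E\psi'=0$ says that $cz$ is real. The remaining function is then a real multiple of the gradient of $|\varphi_P(\omega)|^2$, which proves the claim.

If $\psi\mapsto E\psi'$ is unbounded for the $L^2(P)$ seminorm, its kernel is dense in $\{1\}^\perp$. If it is bounded, it is represented by some $\ell\in\{1\}^\perp$, and its kernel has closure $\{1,\ell\}^\perp$. Such a representation says that the distributional derivative of $P$ is $-\ell P$. This is equivalent to finite Fisher information with score $\ell$. Taking $\psi=\sin(\omega y)/\omega$ and letting $\omega\to0$ gives $Ee\ell=1$. The first infimum follows by projection.

Under (D), the same functions $\psi$ converge to $y$ in $L^2(P^\lambda)$, locally uniformly in $\lambda$. Thus $E_\lambda\psi\to0$ and $\partial^kE_\lambda\psi\to E_\lambda es_k$ locally uniformly, so $Ees_k=0$. Also $Es_k=0$, by (D) at $\omega=0$. It follows that $1$, $\ell$ and the $s_k$ are linearly independent, and density gives the $G^k$.

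Using the $G^k$ to correct approximations, we see that the gradients orthogonal to all $s_k$ are dense in $\{1,\ell,s_k:k\in\mathcal N\}^\perp$. Let $\ell^*$ be the residual in (2.5). The projection of $e$ on the span of $1$, $\ell$ and the $s_k$ is $\ell^*/I_{\mathcal N}$, whose squared norm is $1/I_{\mathcal N}$. ∎

Until the proof of Theorem 5.2, we condition on the cell memberships. By Bernstein's inequality, we may assume that the cell counts are $nbf_T(t_i)\{1+o(1)\}$ uniformly. The responses are now independent, with a common law $Q_i$ in cell $i$.

Let $\bar P_i$ be the law of $e$ given that $T$ lies in cell $i$. Since $m$ is Lipschitz and the polyspectra are shift invariant,

$$|G_a(x,Q_i)-G_a(x,\bar P_i)|\le CD^3|a|b\qquad(|x|\le1). \tag{5.3}$$

For a segment $J$, write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(J,dt/H)$. Define the nonrandom quantities

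$$B_a(t)=\sum_iw_i(t)G_a(t_i-t_J,Q_i),\qquad v_J(a)=E\{e+\dot G_a(e)\}^2.$$

In $v_J$ we take $e\sim P_{t_J}$ and the gradient at $(0,P_{t_J})$. Let $\hat v_J(a)$ be the first term of (2.2).

**Lemma 5.4.** *Let $t_i$ be within distance $h$ of $J$, and consider a subsample of size $n'\ge M$. Then $Z_i(a)-EZ_i(a)$ is the average of $n'$ independent centred variables $\psi_i(Y)$, plus a remainder $R$ orthogonal to them. Uniformly in $J$, $i$ and $a$,*

$$n'ER^2\le D^3|a|^2/M,\qquad|\psi_i(Y)-e|\le CD^2(1+|a|),$$

$$E\psi_i^2=v_J(a)+o(1/D)(1+|a|^2).$$

*With probability tending to one, for all $J$ and $a$,*

$$\hat v_J(a)-\hat v_J(0)=v_J(a)-v_J(0)+o(1/D)(1+|a|^2). \tag{5.4}$$

*Proof.* Take $\psi_i(y)=y-E_{Q_i}Y+\dot G_a(y)$, with the gradient at $(t_i-t_J,Q_i)$. Consider a symmetrized kernel of order $g$, bounded by one, whose Hoeffding components have variances $\varsigma_j^2$. The nonlinear part of its U-statistic has variance

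$$\sum_{j\ge2}\binom gj^2\binom{n'}j^{-1}\varsigma_j^2\le(g/n')^2\sum_{j\ge1}\binom gj\varsigma_j^2\le(g/n')^2.$$

This proves the first bound. The second follows from (5.2).

By (C), the law $Q_i$ shifted by $-m(t_i)$ is within $W_2$-distance $O\{(\log n)^{-\eta_0}\}$ of $P_{t_J}$. By (5.2), each listed gradient is Lipschitz in $y$ and in the law, with constant at most $CD^3$. Replacing $t_i-t_J$ by zero changes it by $O(DH)$. An optimal coupling therefore gives

$$|E\psi_i^2-v_J(a)|\le CD^6(\log n)^{-\eta_0}(1+|a|^2).$$

Finally, $E\hat v_J(a)$ is the average of $M\operatorname{Var}Z_i^{(1)}(a)$. Each linear or quadratic coefficient of $\hat v_J$ is an average of order $H/b$ independent variables with variance at most $CM^2$. By Chebyshev's inequality, the probability that any such coefficient, in any segment, is more than $1/\log n$ from its mean is at most

$$CD^2M^2(\log n)^2b/H^2.$$

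This tends to zero because $nh^2\ge cn^{1/3}$. Hence (5.4) holds. ∎

**Lemma 5.5.** *With probability tending to one, for all $J$ and $a$,*

$$\big|\langle B_a^{(1)},B_a^{(2)}\rangle-\|B_a\|^2\big|\le\tfrac12\|B_a\|^2+r^2N^{-1/4}|a|^2.$$

*Proof.* Put $\zeta_a^{(j)}=B_a^{(j)}-B_a$. When $a$ is a coordinate vector, $\zeta_a^{(j)}=\sum_iw_i\xi_i$, where the $\xi_i$ are independent, centred and bounded by 2. For a fixed function $\phi$, (5.1) gives

$$\sum_i\langle\phi,w_i\rangle^2\le\sum_i\langle|w_i|,1\rangle\langle|w_i|,\phi^2\rangle\le C(b/H)\|\phi\|^2.$$

By Hoeffding's inequality, except with probability $2\exp(-c\log^2n)$,

$$|\langle\phi,\zeta_a^{(j)}\rangle|\le(b/H)^{1/2}\|\phi\|\log n. \tag{5.5}$$

The same inequality gives $|\zeta_a^{(j)}(t)|\le(b/h)^{1/2}\log n$ at each $t$, with a failure probability of the same form. Since $\zeta_a^{(j)}$ is bounded, Fubini's theorem and Markov's inequality give $\|\zeta_a^{(j)}\|\le2(b/h)^{1/2}\log n$, except with probability $Cn\exp(-c\log^2n)$.

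Apply (5.5) to an orthonormal basis of $\{B_a:a\in\mathbb R^D\}$. Conditionally on subsample 1, apply it also with $j=2$ and $\phi$ equal to each coordinate of $\zeta^{(1)}$. A union bound covers all these events and all segments. Since $b/h\le r^2\log^2n$ and $H\asymp hN$, we obtain, for every $a$,

$$|\langle B_a,\zeta_a^{(j)}\rangle|\le CD(\log n)^2rN^{-1/2}|a|\,\|B_a\|,$$

$$|\langle\zeta_a^{(1)},\zeta_a^{(2)}\rangle|\le CD(\log n)^4r^2N^{-1/2}|a|^2.$$

Expand the inner product and use $2xy\le x^2/2+2y^2$. The result follows because $N$ grows faster than every power of $\log n$. ∎

**Proof of Theorem 5.1.**

*Step 1: an oracle inequality.* On the events of Lemmas 5.4 and 5.5, the quadratic (2.2) is coercive for large $n$, so it has a unique minimizer. Comparing its values at $\hat a_J$ and at an arbitrary $a$ gives, uniformly in $J$,

$$v_J(\hat a_J)+\frac{\log n}{2r^2}\|B_{\hat a_J}\|^2+\frac{|\hat a_J|^2}{2D}\le\Omega_J+o(1), \tag{5.6}$$

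where

$$\Omega_J=\inf_a\Big\{v_J(a)+\frac{2\log n}{r^2}\|B_a\|^2+\frac{2|a|^2}D\Big\}\le\sigma^2(t_J).$$

For $t\in J$, set $v_n(t)=v_J(\hat a_J)$ and $B_n(t)=B_{\hat a_J}(t)$. Then (5.6) gives (a), the bound on $\int B_n^2$, and $|\hat a_J|^2\le CD$.

*Step 2: moments and normality.* Given $\mathcal F$, the coefficient $\hat a_J$ is fixed. The formula for the mean follows from $E_{Q_i}Y=m(t_i)+O(b)$. The formula for the variance follows from Lemma 5.4, the bound on $|\hat a_J|$, and $\sum_iw_i^2=(b/h)\{\nu^*+o(1)\}$.

After division by $r$, the remainders $R$ contribute variance $o(1)$. The linear part has $O(r^{-2})$ independent terms, each of the form $O(r)\psi_i(Y)$ with $|\psi_i(Y)|\le|e|+CD^3$. Uniform integrability of $e^2$ gives Lindeberg's condition. Since $v_n$ is bounded, the normal approximation follows by passing to subsequences along which the variance converges.

*Step 3: proof of (b).* The function $I_{\mathcal N}$ is continuous and positive. By compactness, it suffices to prove

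$$\limsup\Omega_J\le1/I_{\mathcal N}(\lambda^*) \tag{5.7}$$

along any sequence of models and segments with $\lambda(t_J)\to\lambda^*$. Below, $\kappa>0$ denotes a constant that may decrease from line to line.

Fix $\eta>0$. By Lemma 5.3, choose $G\in\mathcal A$ such that, at $P^{\lambda^*}$,

$$\dot G\perp s_k\quad(k\in\mathcal N),\qquad E(e+\dot G)^2\le1/I_{\mathcal N}(\lambda^*)+\eta.$$

Let $\mathbf G=(G^k)_{k\in\mathcal N}$ be as in that lemma.

Write $\lambda=(\rho,z)$, where $\rho$ contains the coordinates with $\gamma_j\le\beta$. Let $u=(u_k)_{k\in\mathcal N}$ have $\rho$ as its first-order coordinates. Consider the signed measure $S(u,z)$ with Fourier transform

$$\varphi_\lambda+\sum_{k\in\mathcal N,\,|k|\ge2}u_k\,\partial_\lambda^k\varphi_\lambda. \tag{5.8}$$

Every element of $\mathcal A$, evaluated at $S(u,z)$, is smooth in $(u,z)$. At the base point, where $\lambda=\lambda^*$ and the higher-order $u_k$ vanish, its derivative in $u_k$ is the inner product of its gradient with $s_k$.

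The inverse function theorem therefore applies to $(u,z)\mapsto(\mathbf G\{S(u,z)\},z)$. It gives a smooth function $\Psi$ such that, near the base point,

$$G\{S(u,z)\}=\Psi[\mathbf G\{S(u,z)\},z]. \tag{5.9}$$

Since $\dot G\perp s_k$, the derivative $\partial_1\Psi$ in the first argument vanishes at the base point.

We next show that the cell laws nearly satisfy (5.9). Take a cell whose midpoint is within distance $h$ of $J$. Let $\bar\lambda$ be the conditional mean of $\lambda(T)$ in this cell, and let $M_k$ be its conditional central moments. These vanish for $|k|=1$, and

$$|M_k|\le Cb^{\sum_jk_j\min(\gamma_j,1)}.$$

If $|k|\ge2$ and $k\notin\mathcal N$, the exponent exceeds $\alpha$.

Expand $\varphi_{\lambda(T)}(\omega)$ about $\bar\lambda$ to a sufficiently high fixed order, and average over the cell. At the finitely many frequencies used by $G$ and $\mathbf G$, the function $\varphi_{\bar P_i}$ then equals (5.8) up to $O(rn^{-\kappa})$, with $\lambda=\bar\lambda$ and $u_k=M_k/k!$ for $|k|\ge2$. These parameters tend to the base point, uniformly over the cells considered.

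Let $\tilde z$ be the vector of Taylor polynomials of $z(\cdot)$ at $t_J$, of degrees $\lceil\gamma_j\rceil-1$. In these coordinates $\gamma_j>\beta$. The cell mean of $z_j(T)$ therefore differs from $\tilde z_j(t_i)$ by $O(b+H^{\gamma_j})=O(rn^{-\kappa})$. Thus (5.9) gives

$$G(\bar P_i)-\Psi\{\mathbf G(\bar P_i),\tilde z(t_i)\}=O(rn^{-\kappa}). \tag{5.10}$$

The arguments of $\Psi$ in (5.10) are within $O(n^{-\kappa})$ of $(\mathbf G(P_{t_J}),z(t_J))$. So (5.10) remains true when $\Psi$ is replaced by its Taylor polynomial $\Psi_n$ at that point, of a sufficiently high fixed degree.

Since $\mathcal A$ is an algebra, the functional

$$(x,P)\mapsto G(P)-\Psi_n\{\mathbf G(P),\tilde z(t_J+x)\}$$

is a combination, with bounded coefficients, of a fixed finite set of the functionals (2.1). For large $n$ it equals $G_{a_n}$, with $|a_n|=O(1)$. By (5.3) and (5.10), $\|B_{a_n}\|=O(rn^{-\kappa})$. Both penalties in $\Omega_J$ therefore tend to zero at $a_n$.

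The gradient of $G_{a_n}$ at $(0,P_{t_J})$ is $\dot G-(\partial_1\Psi)\dot{\mathbf G}$, and $\partial_1\Psi\to0$. By $W_2$-continuity, $v_J(a_n)\to E_{\lambda^*}(e+\dot G)^2$. Letting $\eta\downarrow0$ proves (5.7).

*Step 4: proof of (c) and Remark 3.* Fix $t$, and let $J$ contain $t$. Choose $G\in\mathcal A$ with $E(e+\dot G)^2\le1/I(P_t)+\eta$ at $P_t$.

In the smooth case, $s\mapsto G(P_s)$ is Hölder of some order $\gamma>\beta$. Subtract its Taylor polynomial at $t_J$ from $G$. The gradient is unchanged, and the values at the $Q_i$ are $O(H^\gamma+b)$.

In the symmetric case, replace $G(P)$ by $\{G(P)-G(P^-)\}/2$, where $P^-$ is the reflection of $P$. This functional uses only imaginary parts and vanishes at every $\bar P_i$. Its gradient at $P_t$ is the odd part of $\dot G$, so the variance does not increase.

In both cases $\limsup\Omega_J\le1/I(P_t)+\eta$, which proves (c). If only imaginary parts are listed and the laws are symmetric, (5.3) also gives $\sup|B_n|=O(D^4b)$. This proves Remark 3. ∎

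**Proof of Theorem 5.2.**

*Step 1: the prior.* We choose constants in this order: small $\tau$, small $\xi$, large $A$, and large $A'$. Let $\chi$ be smooth and supported in $(0,1)$, with $0\le\chi\le1$ and $\chi=1$ on $[\xi,1-\xi]$. Cover $[0,1]$ by adjacent patches $[x_l,x_l+\xi h)$, starting at zero, and set

$$m=m^0+\Delta,\qquad\Delta(s)=r\sum_l\theta_l\,\chi\Big(\frac{s-x_l}{\xi h}\Big).$$

The $\theta_l$ are independent, with density $A^{-1}\cos^2\{\pi\theta/(2A)\}$ on $[-A,A]$. This density has Fisher information $\pi^2/A^2$.

On patch $l$, let $c_k(s)$ be the minimizing coefficients in (2.5) at $\lambda^0(x_l)$. For $\gamma\le\beta$, the Hölder norms of order $\gamma$ of $\Delta$ and $c_k\Delta$ are bounded in $n$.

Call coordinate $j$ *very rough* if it occurs in some $k\in\mathcal N$ with $|k|\ge2$. Such a coordinate has $\gamma_j<1$. In these coordinates, let $\pi_0$ be the uniform density on the box with half-sides $A'n^{-\gamma_j}$. Let $\pi_1$ be a smooth density supported inside the box, obtained by rescaling a fixed density, with

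$$\int(\pi_1/\pi_0-1)^2\pi_0\le\tau.$$

Cover $[0,1]$ by adjacent *microcells* $[y,y+\xi/n)$. Given $\theta$, draw independent vectors $U_y$ with densities

$$\pi_y=\pi_0-\Delta(y)\sum_{k\in\mathcal N,\,|k|\ge2}c_k(y)(-1)^{|k|}\partial^k\pi_1. \tag{5.11}$$

Since $\sum_jk_j\gamma_j\le\alpha$, we have $|\pi_y/\pi_0-1|\le C_\tau A/(A')^2$. For large $A'$, therefore, $\pi_y$ is a density with $\pi_y\ge\pi_0/2$ and $\int(\pi_1/\pi_y-1)^2\pi_y\le2\tau$.

On microcell $y$, put

$$\lambda_j(s)=\lambda_j^0(s)-c_{1_j}(s)\Delta(s)+U_{y,j}\,\chi\{n(s-y)/\xi\}.$$

The second term is omitted if $\gamma_j>\beta$, and the third is omitted unless $j$ is very rough. All the required Hölder norms are bounded by a constant $L$, and $\lambda\to\lambda^0$ uniformly.

*Step 2: a score identity.* Fix $t\in\mathcal T$. Put $a_l=K^*\{(x_l-t)/h\}$, $\partial=\sum_la_l\,\partial/\partial\theta_l$ and $\dot\Delta=\partial\Delta$. For the observations $(T_v,Y_v)$ in microcell $y$, with errors $e_v$, define

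$$S_y=\sum_v\dot\Delta(T_v)\Big\{\ell-\sum_{|k|=1}c_k(T_v)s_k\Big\}(e_v)-\dot\Delta(y)\frac{\pi_1}{\pi_y}(U_y)\sum_{|k|\ge2}c_k(y)\Gamma_k.$$

The sums over $k$ are restricted to $\mathcal N$, and the scores are taken at $\lambda(T_v)$. With $s_0=1$ and $\chi_v=\chi\{n(T_v-y)/\xi\}$,

$$\Gamma_k=\sum_{\sum_vk^v=k}\frac{k!}{\prod_vk^v!}\prod_v\chi_v^{|k^v|}s_{k^v}(e_v).$$

These scores exist, because every nonzero multi-index below an element of $\mathcal N$ belongs to $\mathcal N$.

Let $S=\sum_yS_y$, and let $E_\theta$ integrate over the $U_y$ and the data. For every bounded statistic $F$, the function $E_\theta F$ is absolutely continuous in each coordinate, and almost everywhere

$$\partial E_\theta F=E_\theta(FS). \tag{5.12}$$

To see this, condition on the design and first take $F=\exp(\mathrm i\sum_v\omega_vY_v)$. The identity follows from (D), the chain rule, and integration by parts in (5.11). Leibniz's rule produces $\Gamma_k$. After integration along a coordinate segment, the two sides are Fourier transforms of finite signed measures. Those measures coincide, which gives (5.12) for all bounded $F$.

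*Step 3: the information.* Given $\theta$ and the design, the $S_y$ are independent and centred. Call a microcell *good* if it contains exactly one observation and $\chi_v=1$ there. In a good microcell, $\Gamma_k=s_k$.

On the support of $\dot\Delta$, the coefficients and Gram matrices converge uniformly to their values at $\lambda^0(t)$. Also $\dot\Delta(y)-\dot\Delta(T_v)=o(r)$. The residual in (2.5) is orthogonal to every $s_k$, so a good microcell has conditional second moment

$$ES_y^2\le\dot\Delta(T_v)^2\{I_{\mathcal N}(\lambda^0(t))+C\tau\}+o(r^2).$$

Any other microcell, with $n_y$ observations, contributes at most $C_\tau r^2n_y^C$. Since $n_y$ is binomial with mean $O(\xi)$,

$$E\{n_y^C\,1(y\text{ is not good})\}\le C\xi^2.$$

Only $O(nh/\xi)$ microcells meet the support of $\dot\Delta$. Those that are not good therefore contribute at most $C_\tau\xi$ in total.

The function $u\mapsto\dot\Delta(t+hu)/r$ differs from $K^*$ in $L^2$ by a quantity $o_\xi(1)$, which tends to zero with $\xi$, uniformly in $n$ and $t$. Consequently

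$$ES^2\le\nu^*f_T(t)I_{\mathcal N}(\lambda^0(t))+C\tau+C_\tau\xi+o_\xi(1)+o(1). \tag{5.13}$$

*Step 4: the risk.* Let $\vartheta=r^{-1}\sum_iw_i(t)\Delta(t_i)$. By (5.1), $|\vartheta|\le CA$ and $\partial\vartheta=\nu^*+o_\xi(1)+o(1)$.

Let $F$ be $r^{-1}\{\check m(t)-\sum_iw_i(t)m^0(t_i)\}$, truncated to $[-CA,CA]$. After enlarging $L$, the loss in (2.10) is at least $(F-\vartheta)^2$.

We conclude by the van Trees argument (Gill & Levit 1995). Let $\varpi$ be the prior density of $\theta$. Integration by parts and (5.12) give

$$E\{(F-\vartheta)(S+\partial\log\varpi)\}=\partial\vartheta.$$

Since $E_\theta S=0$ and $\sum_la_l^2\le C/\xi$, the Cauchy–Schwarz inequality yields

$$E(F-\vartheta)^2\ge\frac{(\partial\vartheta)^2}{ES^2+C/(\xi A^2)}.$$

Insert (5.13) and choose the constants in the stated order. All bounds are uniform in $t\in\mathcal T$, so the theorem follows. ∎

**Proofs of Theorems 2.1, 2.2 and 3.1.** For the local linear fit, $K^*=K$. Polynomial reproduction, Taylor's formula and (5.1) give

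$$\bar m(t)=m(t)+\tfrac12m''(t)\mu_2h^2+o(h^2).$$

Theorems 5.1 and 5.2 with $\beta=2$ now give Theorems 2.1 and 2.2. For (2.8), apply the reverse Fatou lemma to the bounded nonrandom quantities $\Omega_J$. The cross term involving $B_n$ is negligible by the Cauchy–Schwarz inequality.

For the local quadratic derivative fit, $K^*(u)=uK(u)/\mu_2$, so $\nu^*=\nu_2/\mu_2^2$. Moreover,

$$\bar m(t)=hm'(t)+\frac{\mu_4}{6\mu_2}m'''(t)h^3+o(h^3).$$

Apply Theorem 5.1 with $\beta=3$ and divide by $h$ to obtain Theorem 3.1. ∎

## 6 Discussion

Under (D), the attainable variance depends on the error law at $t$, on the directions in which that law moves, and on the roughness of the motion. One quadratic criterion adapts to all three. The result has the following limits.

- **Individual points.** The variance bound and the normal approximation hold at every interior point. Except in Remark 3, the added bias is controlled only in integrated square. The bias expansions of Kai et al. (2010) and Young et al. (2026) hold at a prescribed point.
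- **Conditions.** We need finite variance, slightly more than continuity of $P_t$, and a bandwidth of the stated order. Local CQR with symmetric errors can dispense with these. Part (b) does not cover families whose scores in $\mathcal N$ are linearly dependent.
- **Optimality.** Theorem 2.2 determines the best variance for a given smoothing bias. We do not determine the exact minimax constant for $m$ over a ball of fixed radius.
- **Finite samples.** The sequences $D$, $M$ and $N$ were chosen for the proofs. Their practical choice, and the extension to several covariates, remain to be studied.

## References

Bhattacharyya, A. (1946). On some analogues of the amount of information and their use in statistical estimation. *Sankhyā* 8, 1–14.

Bonhomme, S., Jochmans, K. & Weidner, M. (2024). A Neyman-orthogonalization approach to the incidental parameter problem in likelihood models. arXiv:2412.10304.

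Brown, L. D., Cai, T. T. & Zhou, H. H. (2008). Robust nonparametric estimation via wavelet median regression. *Ann. Statist.* 36, 2055–2084.

Fan, J. & Gijbels, I. (1996). *Local Polynomial Modelling and Its Applications.* Chapman & Hall.

Feuerverger, A. & McDunnough, P. (1981). On the efficiency of empirical characteristic function procedures. *J. R. Statist. Soc. B* 43, 20–27.

Gill, R. D. & Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1, 59–79.

Kagan, A. M., Linnik, Yu. V. & Rao, C. R. (1973). *Characterization Problems in Mathematical Statistics.* Wiley.

Kai, B., Li, R. & Zou, H. (2010). Local composite quantile regression smoothing: an efficient and safe alternative to local polynomial regression. *J. R. Statist. Soc. B* 72, 49–69.

Linton, O. & Xiao, Z. (2007). A nonparametric regression estimator that adapts to error distribution of unknown form. *Econometric Theory* 23, 371–413.

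Mackey, L., Syrgkanis, V. & Zadik, I. (2018). Orthogonal machine learning: power and limitations. *Proc. 35th International Conference on Machine Learning.*

Robins, J., Li, L., Tchetgen Tchetgen, E. & van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* 2, 335–421.

Shen, Y., Gao, C., Witten, D. & Han, F. (2020). Optimal estimation of variance in nonparametric regression with random design. *Ann. Statist.* 48, 3589–3618.

Sun, J., Gai, Y. & Lin, L. (2013). Weighted local linear composite quantile estimation for the case of general error distributions. *J. Statist. Plann. Inference* 143, 1049–1063.

Wang, L., Brown, L. D., Cai, T. T. & Levine, M. (2008). Effect of mean on variance function estimation in nonparametric regression. *Ann. Statist.* 36, 646–664.

Waterman, R. P. & Lindsay, B. G. (1996). Projected score methods for approximating conditional scores. *Biometrika* 83, 1–13.

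Young, E. H., Shah, R. D. & Samworth, R. J. (2026). Outrigger local polynomial regression. arXiv:2603.11282.

Zhao, Z. & Xiao, Z. (2014). Efficient regressions via optimally combining quantile information. *Econometric Theory* 30, 1272–1314.
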